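# A Sharp Lower Bound on the Exercise Boundary for Irreversible Environmental Conversion

Claude

*Autonomous unpublished manuscript*

A risk-averse planner converts land irreversibly, in any fractions, and derives utility from the total benefit of the two uses. Scheinkman and Zariphopoulou computed the exercise boundary for log-linear diffusions and power utility. We show that their formula is a lower bound for general benefit processes, subject to path regularity and integrability. Suppose that relative risk aversion is at least $R>0$, and that at every date and for every rescaling of the project's benefits, the first parcel would be converted only at a benefit ratio of at least $\ell>1$. Then no parcel is converted below the log-linear boundary with parameters $\ell$ and $R$. If $(R-1)(\ell-1)>1$, at most the fraction $1/[(R-1)(\ell-1)]$ is ever converted. When both hypotheses hold with equality, the bound is attained whenever the benefit ratio has no downward jumps. Allowing such jumps, we find the exact range of optimal conversion for $R\le1$, and show that for $R>1$ conversion can vanish as the ratio grows. Journal of Economic Literature Classification Numbers: C61, D81, Q30.

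## 1. INTRODUCTION

We ask how much of an optimal conversion policy is determined by the decision on the first parcel of land. A unit of land yields a benefit flow $X_t$ if preserved and $Y_t$ if converted. A planner who has converted the fraction $\theta_t$ enjoys the utility flow $U((1-\theta_t)X_t+\theta_tY_t)$. As Arrow and Fisher [2] and Henry [16] explained, irreversibility gives the planner a reason to wait even when the ratio $Z_t=Y_t/X_t$ exceeds one.

Scheinkman and Zariphopoulou [20] solved this problem for geometric Brownian benefits and constant relative risk aversion $R\in(0,1)$. They found that parcel $\eta$ is converted when $Z$ first reaches the positive root $\phi(\eta)$ of

$$\int_0^{\phi(\eta)}x^{a-1}(x-1)(1-\eta+\eta x)^{-R}\,dx=0. \tag{1}$$

The drifts, volatilities, correlation and discount rate enter only through the exponent $a$, which can be read from the first threshold $\ell=\phi(0)=1+1/a$. Thus (1) relates the first threshold to all later ones without reference to the dynamics. We show that this relation survives, as an inequality, when the log-linear dynamics and the power utility are both given up.

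In Section 2 we allow any benefit processes that satisfy a path regularity condition and an integrability condition. They need not be Markov processes or semimartingales. We say that the *hurdle* is at least $\ell$ if, at every date and for every rescaling of $Y$, it is strictly better to delay the first parcel while the benefit ratio is below $\ell$.

The main result, in Section 3, assumes a hurdle of at least $\ell>1$ and relative risk aversion of at least $R>0$. It states that parcel $\eta$ is not converted while $Z<\phi(\eta)$. The log-linear policy is therefore the *least conservative* optimal policy compatible with these two numbers. If $R(\ell-1)\ge1$, conversion is never completed. If $(R-1)(\ell-1)>1$, a fixed share of the land is preserved forever, so that a safe minimum standard in the spirit of [8] arises from expected utility alone. For $\ell=2$ and $R=3$ this share is at least one half.

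Section 4 shows that the bound cannot be improved. Suppose the hurdle is exactly $\ell$ and risk aversion is exactly $R$. If $Z$ has no downward jumps, then (1) gives the optimal policy. With downward jumps and $R\le1$, the most conservative policy is that for a project which may suddenly collapse, and every intermediate amount of conversion occurs. For $R>1$, the collapse example converts a vanishing fraction as $Z_0\to\infty$. Section 5 gives conditions on drifts and volatilities under which the hurdle can be bounded.

Exercise boundaries for irreversible investment have been characterized for one-dimensional diffusions by Ferrari [14], and for Lévy processes by Boyarchenko and Levendorskiĭ [6] and Ferrari and Salminen [15]. With two factors one obtains nonlinear integral equations ([9], [10]). For general processes, Bank and El Karoui [4] and Riedel and Su [19] describe the solution through an implicitly defined index. For a single investment decision, Alvarez and Rakkolainen [1] match a model with downward jumps to an adjusted continuous one.

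The closest precedents for our results concern Lévy processes. In [6] and [15] the boundary is expressed through the infimum of the process at an exponential time. This infimum is exponentially distributed when there are no downward jumps, which leads to (1). For Lévy benefits and power utility with $R\le1$, our inequality can also be approached by combining those formulas with comparisons from reliability theory ([5], [7]), and this suggested our proof. We know of no earlier bound on later thresholds in terms of the first that applies to general processes. Our proof also dispenses with the usual assumption that the marginal payoff increases with the shock, which fails here when $R>1$.

## 2. THE MODEL

Let $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfy the usual conditions. The benefits $X>0$ and $Y\ge0$ are adapted and right-continuous with left limits, and $X_{t-}>0$. Put $Z=Y/X$ and $Z^*_t=\sup_{s\le t}Z_s$. Stopping times may take the value $\infty$.

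The utility function is $C^2$ on $(0,\infty)$, with $U'>0$, $U''\le0$ and $U(0)=U(0+)\ge-\infty$. By *risk aversion* we mean the function $-wU''(w)/U'(w)$. Given a discount rate $\beta>0$, let $D_t=e^{-\beta t}X_tU'(X_t)$. We assume throughout that

$$E\int_0^\infty D_t(1+Z_t)\,dt<\infty. \tag{2}$$

No land has been converted before time zero. A *policy* is an adapted, right-continuous, non-decreasing process $\theta$ with values in $[0,1]$. The planner maximizes the gain over permanent preservation,

$$J(\theta)=E\int_0^\infty e^{-\beta t}\big[U((1-\theta_t)X_t+\theta_tY_t)-U(X_t)\big]\,dt .$$

Label the parcels by $\eta\in[0,1)$. Parcel $\eta$ is converted at $T_\eta=\inf\{t:\theta_t>\eta\}$, after which it contributes the flow

$$G_t(\eta)=e^{-\beta t}(Y_t-X_t)\,U'((1-\eta)X_t+\eta Y_t).$$

The following reduction to stopping times is standard (*e.g.* [3], [19]).

**PROPOSITION 2.1.** *An optimal policy exists and has finite gain. For every policy,*

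$$J(\theta)=\int_0^1E\int_{T_\eta}^\infty G_t(\eta)\,dt\,d\eta. \tag{3}$$

*Conversely, a family of stopping times $T_\eta$ that is non-decreasing in $\eta$ defines a policy $\theta_t=\mathrm{Leb}\{\eta:T_\eta\le t\}$ for which (3) holds.*

*Proof:* Concavity gives $G_t(\eta)\le G_t(0)\le D_tZ_t$. The integrand of $J$ equals $\int_0^{\theta_t}G_t(\eta)d\eta$, so (3) follows in both cases from (2) and Fubini's theorem. Also $0\le\sup J<\infty$.

By Mazur's lemma, suitable convex combinations of the tails of a maximizing sequence converge $dt\otimes P$-almost everywhere. The right-continuous version of their upper limit is a policy. It is optimal by concavity and Fatou's lemma. ∎

To define the hurdle, let $c>0$ and set

$$W^c_\sigma=\operatorname*{ess\,sup}_{\tau\ge\sigma}E\Big[\int_\sigma^\tau D_t(c-Z_t)\,dt\,\Big|\,\mathcal F_\sigma\Big].$$

Thus $W^c/c$ is the value of delaying the first parcel when the project yields $Y/c$.

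The process $\int_0^tD_s(c-Z_s)ds$ is continuous on $[0,\infty]$ and has an integrable supremum. The theory of the Snell envelope ([11], [18, Section 2]) therefore gives the following facts. The variables $W_\sigma^c$ are the values of a non-negative process that is right-continuous with left limits, and the stopping time $\rho^c(\sigma)=\inf\{t\ge\sigma:W^c_t=0\}$ attains the supremum. In particular,

$$E\int_\sigma^{\rho^c(\sigma)}D_t(c-Z_t)\,dt=EW^c_\sigma\ge0. \tag{4}$$

Clearly $W^c\le W^{c'}$ if $c\le c'$.

DEFINITION 2.1. Let $\ell>1$. The *hurdle is at least $\ell$* if, for every $c>0$ and every stopping time $\sigma$,

$$W^c_\sigma>0\quad\text{a.s. on }\{\sigma<\infty,\ Z_\sigma<c\ell\}.$$

The *hurdle is at most $\ell$* if, for every such $c$ and $\sigma$,

$$W^c_\sigma=0\quad\text{a.s. on }\{\sigma<\infty,\ Z_\sigma\ge c\ell\}.$$

If both conditions hold, the hurdle is *exactly* $\ell$.

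*Remark 2.1.* The largest $c$ with $W^c_t=0$ is an index of Gittins type ([4], [13]), and the definition bounds the ratio of $Z_t$ to this index. That ratio may vary randomly over time.

*Remark 2.2.* Suppose $U'(w)=w^{-R}$ and $(\log X,\log Y)$ is a Lévy process that generates the filtration. The strong Markov property gives $W^c_\sigma=cD_\sigma w(Z_\sigma/c)$ for a convex, non-increasing function $w$. Hence, if the first parcel has a threshold $\ell\in(1,\infty)$, the hurdle is exactly $\ell$.

We next describe the curve (1) for arbitrary $\ell>1$ and $R>0$. Put $a=1/(\ell-1)$ and, for $\eta\in[0,1)$ and $z\ge0$,

$$h_\eta(z)=(1-\eta+\eta z)^{-R},\qquad g_\eta(z)=(z-1)h_\eta(z),\qquad \hat g_\eta(z)=a\int_0^1u^{a-1}g_\eta(zu)\,du .$$

These functions are smooth on $[0,\infty)$. The function $z^a\hat g_\eta(z)=a\int_0^zx^{a-1}g_\eta(x)dx$ strictly decreases on $(0,1)$ and strictly increases afterwards. So there is a unique $\phi(\eta)\in(1,\infty]$ such that $\hat g_\eta<0$ below $\phi(\eta)$ and $\hat g_\eta>0$ above it. When finite, it solves (1).

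We have $\hat g_0(z)=z/\ell-1$, so $\phi(0)=\ell$. The value $g_\eta(z)$ is continuous in $\eta$, and strictly decreasing in $\eta$ for $z\ne1$. Hence $\phi$ is continuous as a map into $(1,\infty]$, non-decreasing, and strictly increasing where finite. Its inverse is

$$\psi(z)=\psi_{\ell,R}(z)=\mathrm{Leb}\{\eta\in[0,1):\phi(\eta)\le z\}.$$

Finally, if risk aversion is at least $R$, then $w^RU'(w)$ is non-increasing. Considering $Z_t\ge1$ and $Z_t\le1$ separately, we obtain

$$G_t(\eta)\le D_t\,g_\eta(Z_t). \tag{5}$$

The reverse inequality holds if risk aversion is at most $R$.

## 3. THE LOWER BOUND ON THE EXERCISE BOUNDARY

**THEOREM 3.1.** *Suppose the hurdle is at least $\ell>1$ and risk aversion is at least $R>0$. For any optimal policy, almost surely, $Z_{T_\eta}\ge\phi(\eta)$ for almost every $\eta$ with $T_\eta<\infty$. In particular, almost surely,*

$$\theta_t\le\psi_{\ell,R}(Z^*_t)\quad\text{for all }t\ge0. \tag{6}$$

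We will show that a premature conversion can be profitably postponed. Two lemmas are needed. The first derives a family of linear inequalities for the values taken by $Z$ during the delay. The second supplies non-negative weights with which to add them.

For stopping times $\sigma\le\tau$, define the measure

$$\nu_{\sigma,\tau}(B)=E\int_\sigma^\tau D_t\,1\{Z_t\in B\}\,dt .$$

By (2), it is finite and has a finite first moment.

**LEMMA 3.1.** *Suppose the hurdle is at least $\ell$. Let $m>0$, let $\sigma$ be a stopping time, and put $\tau=\rho^{m/\ell}(\sigma)$ and $\nu=\nu_{\sigma,\tau}$. Then*

$$\int(\ell z-m)\,d\nu\le0,\qquad \int_{\{z<k\}}(\ell z-k)\,d\nu\le0\quad(0<k\le m). \tag{7}$$

*Moreover, $\nu\ne0$ if $P(\sigma<\infty,\ Z_\sigma<m)>0$.*

*Proof:* The first inequality is (4). On $\{\sigma<\infty,Z_\sigma<m\}$ we have $W_\sigma^{m/\ell}>0$, so $\tau>\sigma$ by right-continuity. This proves the last assertion.

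For the second inequality, put $c=k/\ell$ and fix $\epsilon>0$. Starting from $\tau_0=\sigma$, define

$$\sigma_i=\tau\wedge\inf\{t\ge\tau_{i-1}:W^c_t>\epsilon\},\qquad\tau_i=\rho^c(\sigma_i).$$

Since $0\le W^c_\tau\le W^{m/\ell}_\tau=0$, we have $\tau_i\le\tau$. A path of $W^c$ passes between $0$ and $\epsilon$ only finitely often in bounded time. Therefore the union $B_\epsilon$ of the disjoint intervals $[\sigma_i,\tau_i)$ satisfies

$$[\sigma,\tau)\cap\{W^c>\epsilon\}\ \subset\ B_\epsilon\ \subset\ [\sigma,\tau)\cap\{W^c>0\}.$$

Apply (4) at each $\sigma_i$, sum over $i$, and let $\epsilon\to0$. Dominated convergence yields

$$E\int_\sigma^\tau D_t(c-Z_t)\,1\{W^c_t>0\}\,dt\ge0. \tag{8}$$

By the hurdle condition at deterministic times, $\{W^c>0\}$ contains $\{Z<k\}$ up to a $dt\otimes P$-null set. On the rest of $\{W^c>0\}$ we have $Z\ge k>c$, so the integrand is negative. Thus (8) remains true with $1\{Z_t<k\}$ in place of $1\{W^c_t>0\}$. Multiplying by $-\ell$ gives the claim. ∎

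In the next lemma $\eta$ is fixed and omitted from the notation.

**LEMMA 3.2.** *Let $m$ be finite with $1\le m\le\phi(\eta)$. Then $\hat g'(m)>0$ and, for every $z\ge0$,*

$$g(z)\le\hat g(m)+\hat g'(m)(\ell z-m)+\int_0^m(\ell z-k)\,1\{z<k\}\,|\hat g''(k)|\,dk, \tag{9}$$

*with equality if $z\le m$.*

*Proof:* Differentiating $z^a\hat g(z)$, and then differentiating the resulting identity, gives

$$g=\hat g+(\ell-1)z\hat g',\qquad g'=\ell\hat g'+(\ell-1)z\hat g''. \tag{10}$$

We first show that

$$\ell\hat g'(z)\ge h(z)\quad\text{for }1\le z\le m. \tag{11}$$

By the first identity in (10),

$$(\ell-1)z\,[\ell\hat g'(z)-h(z)]=(z-\ell)h(z)-\ell\hat g(z).$$

If $\ell\le z\le m$, the right side is non-negative because $\hat g(z)\le0$. If $1\le z\le\ell$, we use $g(x)\le x-1$, which gives $\ell\hat g(z)\le z-\ell$. The right side is then at least $(\ell-z)(1-h(z))\ge0$. This proves (11), and hence $\hat g'(m)>0$.

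Next we show that $\hat g''\le0$ on $[0,m]$. On $[0,1]$ we have $g''=2h'+(z-1)h''\le0$, so $\hat g''\le0$ by the definition of $\hat g$. On $[1,m]$ we have $g'=h+(z-1)h'\le h\le\ell\hat g'$, so $\hat g''\le0$ by the second identity in (10).

Now let $z\le m$. The function $k\mapsto\hat g(k)+\hat g'(k)(\ell z-k)$ equals $g(z)$ at $k=z$ and has derivative $(\ell z-k)\hat g''(k)$. Integrating from $z$ to $m$ gives equality in (9).

If $z>m$, the integral in (9) vanishes. By (10) and (11), the right side is

$$g(m)+\ell\hat g'(m)(z-m)\ \ge\ g(m)+h(m)(z-m)=(z-1)h(m)\ \ge\ g(z).\qquad∎$$

*Proof of Theorem 3.1:* Let $\theta$ be optimal. Fix $\eta_0\in[0,1)$ and $m$ with $1\le m<\phi(\eta_0)$. Define

$$\tilde T_\eta=T_\eta\quad(\eta<\eta_0),\qquad\tilde T_\eta=\rho^{m/\ell}(T_\eta)\quad(\eta\ge\eta_0).$$

Along each path, $\rho^{m/\ell}(t)$ is non-decreasing in $t$ and at least $t$. So this family is non-decreasing in $\eta$ and defines a policy $\tilde\theta$.

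For $\eta\ge\eta_0$ we have $m<\phi(\eta)$. Integrate (9) against $\nu_\eta=\nu_{T_\eta,\tilde T_\eta}$. Using (5), Fubini's theorem and (7), we get

$$E\int_{T_\eta}^{\tilde T_\eta}G_t(\eta)\,dt\le\int g_\eta\,d\nu_\eta\le\hat g_\eta(m)\,\nu_\eta([0,\infty)).$$

Since $J(\theta)$ is finite, the integral in (3) converges absolutely, and

$$0\le J(\theta)-J(\tilde\theta)\le\int_{\eta_0}^1\hat g_\eta(m)\,\nu_\eta([0,\infty))\,d\eta .$$

But $\hat g_\eta(m)<0$. Hence $\nu_\eta=0$ for almost every $\eta\ge\eta_0$. For these $\eta$, Lemma 3.1 shows that $Z_{T_\eta}\ge m$ a.s. on $\{T_\eta<\infty\}$.

Let $(\eta_0,m)$ range over the admissible rational pairs. The first assertion follows from the continuity of $\phi$ and Fubini's theorem. Finally, $\eta<\theta_t$ implies $T_\eta\le t$. So $\phi(\eta)\le Z_t^*$ for almost every $\eta<\theta_t$, which gives (6). ∎

The next two properties hold under the hypotheses of Theorem 3.1.

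PROPERTY 3.1. *If $R(\ell-1)\ge1$, then $\theta_t<1$ for all $t$. If $R(\ell-1)<1$, then $\theta_t=1$ requires*

$$Z^*_t\ge1+\frac{\ell-1}{1-R(\ell-1)} .$$

*Proof:* As $\eta\uparrow1$, the integral $\int_0^zx^{a-1}g_\eta(x)dx$ decreases to $\int_0^zx^{a-R-1}(x-1)dx$. This limit is $-\infty$ if $a\le R$. If $a>R$, it is negative exactly when $0<z<1+1/(a-R)$. Whenever it is negative, $\psi(z)<1$. ∎

PROPERTY 3.2. *If $(R-1)(\ell-1)>1$, then for all $t$,*

$$\theta_t\le\lim_{z\to\infty}\psi(z)=\frac1{(R-1)(\ell-1)} .$$

*Proof:* Here $R>a+1$. For $\eta>0$ put $s=\eta/(1-\eta)$. In terms of Euler's beta function,

$$\int_0^\infty x^{a-1}g_\eta(x)\,dx=(1-\eta)^{-R}s^{-a}B(a,R-a)\Big[\frac{a}{(R-a-1)s}-1\Big].$$

The threshold $\phi(\eta)$ is finite exactly when this is positive, that is, when $\eta<a/(R-1)$. ∎

For example, if $\ell=2$ and $R=3$, then (1) gives $\psi(z)=(z-2)/(2z-2)$ for $z\ge2$.

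*Remark 3.1.* The second inequality in (7) says that the mean of $\nu$ below $k$ is at most $k/\ell$. Equality holds for the density $z^{a-1}$ that appears in (1). This is a multiplicative version of the property called "new worse than used in expectation" in reliability theory [5].

*Remark 3.2.* It is not enough to know the hurdle at time zero. Let $X\equiv1$ and $Y_t=y[s+(1-s)e^{-nt}]$, where $n$ is large and $s$ is chosen so that $\beta\int_0^\infty e^{-\beta t}Y_tdt=y/\ell$. Since $Y$ decreases, $W_0^c=0$ exactly when $y\ge c\ell$. However, $s\to1/\ell$ as $n\to\infty$. For any $y>\ell$ and large $n$ we therefore have $Y_t>1$ for all $t$, and all the land is converted at once.

## 4. THE CASE OF A HURDLE BOUNDED FROM ABOVE

We now reverse the hypotheses and ask how much land must be converted. The answer depends on whether $Z$ can jump down. Both cases use the following lemma.

**LEMMA 4.1.** *Suppose risk aversion is at most $R$. Let $\eta_0\in[0,1)$, $m>0$ and $\sigma=\inf\{t:Z_t>m\}$. Assume that*

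$$\int g_{\eta_0}\,d\nu_{\sigma,\tau}>0\quad\text{for every stopping time }\tau\ge\sigma\text{ with }P(\tau>\sigma)>0. \tag{12}$$

*Then any optimal policy almost surely satisfies $\theta_t\ge\eta_0$ whenever $Z^*_t>m$.*

*Proof:* Replace $T_\eta$ by $T_\eta\wedge\sigma$ for $\eta\le\eta_0$. The family remains non-decreasing. By the reverse of (5), and since $g_\eta\ge g_{\eta_0}$ for these $\eta$, the gain rises by at least

$$\int_0^{\eta_0}\Big(\int g_{\eta_0}\,d\nu_{\sigma,\sigma\vee T_\eta}\Big)d\eta .$$

Optimality and (12) force $T_\eta\le\sigma$ a.s. for almost every $\eta\le\eta_0$. The claim follows from the right-continuity of $\theta$, because $Z_t^*>m$ implies $\sigma\le t$. ∎

### 4.1. Benefit ratios without downward jumps

**THEOREM 4.1.** *Suppose the hurdle is at most $\ell>1$, risk aversion is at most $R>0$, and $Z$ has no downward jumps. Then any optimal policy almost surely satisfies $\theta_t\ge\psi_{\ell,R}(Z^*_t)$ for all $t$.*

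*Proof:* Fix $\eta_0$ with $m_0=\phi(\eta_0)<\infty$, and let $m>m_0$. We verify (12). Take $\sigma$ and $\tau$ as there and write $\nu=\nu_{\sigma,\tau}$.

Let $0<\epsilon<k\le m_0$. Starting from $\tau_0=\sigma$, define

$$\sigma_i=\tau\wedge\inf\{t\ge\tau_{i-1}:Z_t<k-\epsilon\},\qquad\tau_i=\tau\wedge\inf\{t\ge\sigma_i:Z_t\ge k\}.$$

On $\{\sigma_i<\tau\}$ we have $Z_{\tau_{i-1}}\ge k$, and hence $Z_{\sigma_i}=k-\epsilon$, since $Z$ cannot jump down. The hurdle condition with $c=(k-\epsilon)/\ell$ gives

$$E\int_{\sigma_i}^{\tau_i}D_t(\ell Z_t-k+\epsilon)\,dt\ge0 .$$

As in Lemma 3.1, the union of these intervals contains $[\sigma,\tau)\cap\{Z<k-\epsilon\}$ and is contained in $[\sigma,\tau)\cap\{Z<k\}$. Summing and letting $\epsilon\to0$, we obtain

$$\int_{\{z<k\}}(\ell z-k)\,d\nu\ge0\qquad(0<k\le m_0). \tag{13}$$

Apply Lemma 3.2 at $m_0$, where $\hat g_{\eta_0}(m_0)=0$, and integrate the equality in (9) over $\{z<m_0\}$. By (13), $\int_{\{z<m_0\}}g_{\eta_0}d\nu\ge0$.

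On $[m_0,\infty)$ the function $g_{\eta_0}$ is positive. This set has positive $\nu$-measure, because $Z_\sigma\ge m>m_0$ on $\{\sigma<\infty\}$ and $Z$ is right-continuous. Thus (12) holds.

To conclude, apply Lemma 4.1 to all rational $\eta_0$ and $m>\phi(\eta_0)$, and recall that $\phi$ is strictly increasing where finite. ∎

Together with Theorem 3.1 and Proposition 2.1, this identifies the optimal policy.

**COROLLARY 4.1.** *Suppose $U'(w)=w^{-R}$ with $R>0$, the hurdle is exactly $\ell>1$, and $Z$ has no downward jumps. Then the unique optimal policy is $\theta_t=\psi_{\ell,R}(Z^*_t)$.*

Section 5 shows that every pair $(\ell,R)$ occurs for a log-linear diffusion. Hence Theorem 3.1 and the constants in Properties 3.1 and 3.2 are sharp.

### 4.2. The effect of downward jumps

Define $\xi(z)\in[0,1)$ by $\xi(z)=0$ for $z\le\ell$ and

$$\frac{\xi(z)}{1-\xi(z)}=\frac1z\Big[\Big(\frac{z-1}{\ell-1}\Big)^{1/R}-1\Big]\quad\text{for }z>\ell. \tag{14}$$

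This function is continuous. Dividing the left side below by $(1-\eta)^{-R}$ shows that

$$g_\eta(z)+(\ell-1)g_\eta(0)>0\iff\eta<\xi(z). \tag{15}$$

If $R\le1$, then $g_\eta$ is increasing and concave. This is clear for $\eta=0$, and otherwise follows from $\eta g_\eta(z)=w^{1-R}-w^{-R}$, where $w=1-\eta+\eta z$.

**THEOREM 4.2.** *Suppose the hurdle is at most $\ell>1$ and risk aversion is at most $R\in(0,1]$. Then, whatever the jumps of $Z$, any optimal policy almost surely satisfies $\theta_t\ge\xi(Z^*_t)$ for all $t$.*

*Proof:* Fix $m$ and $\eta_0<\xi(m)$, and write $g=g_{\eta_0}$. By (15), there is an $\epsilon>0$ such that

$$\Delta=g(0)+\frac{g(m)-g(0)}{(1+\epsilon)\ell}>0 .$$

Take $\sigma$ and $\tau$ as in (12). For $i\ge0$, put $m_i=m(1+\epsilon)^i$ and $\sigma_i=\tau\wedge\inf\{t\ge\sigma:Z_t\ge m_i\}$. Then $\sigma_0=\sigma$ and $\sigma_i\uparrow\tau$.

On $[\sigma_i,\sigma_{i+1})$ we have $Z_t<m_{i+1}$. Since $g$ is concave and increasing,

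$$g(Z_t)\ge g(0)+\frac{g(m)-g(0)}{m_{i+1}}\,Z_t .$$

On $\{\sigma_i<\tau\}$ we have $Z_{\sigma_i}\ge m_i$, so the hurdle condition gives

$$E\int_{\sigma_i}^{\sigma_{i+1}}D_tZ_t\,dt\ge\frac{m_i}{\ell}\,E\int_{\sigma_i}^{\sigma_{i+1}}D_t\,dt .$$

Combining these inequalities and summing over $i$ yields $\int g\,d\nu_{\sigma,\tau}\ge\Delta\,\nu_{\sigma,\tau}([0,\infty))>0$. Apply Lemma 4.1 to rational pairs $(\eta_0,m)$ and use the continuity of $\xi$. ∎

For constant risk aversion $R\in(0,1]$ and a hurdle of exactly $\ell$, we now have

$$\xi(Z^*_t)\le\theta_t\le\psi(Z^*_t). \tag{16}$$

The following example fills this interval. Let $y>0$, $0\le q\le\ell-1$ and $\mu=(\ell-1-q)\beta$. Let $\zeta$ be exponential with rate $q\beta$, with $\zeta=\infty$ if $q=0$. Consider

$$X_t=1,\qquad Y_t=ye^{-\mu t}\,1\{t<\zeta\}, \tag{17}$$

with the filtration generated by $Y$. The expected benefit $EY_t$ does not depend on $q$. As $q$ rises, gradual decay is replaced by the risk of a collapse.

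**PROPOSITION 4.1.** *Let $U'(w)=w^{-R}$ with $R>0$. In the model (17), the hurdle is exactly $\ell$ for every $q$. Moreover:*

*(i) If $R\le1$, the optimal policy converts a fraction $\theta(q)$ at time zero and nothing afterwards. The function $\theta(q)$ is continuous, with $\theta(0)=\psi(y)$ and $\theta(\ell-1)=\xi(y)$.*

*(ii) If $R>1$ and $q=\ell-1$, the optimal policy is $\theta_t\equiv\xi(y)$, and $\xi(y)\to0$ as $y\to\infty$.*

The proof is in Appendix A. Since $Z^*_t=y$, part (i) shows that every value allowed by (16) occurs. Part (ii) shows that the restriction $R\le1$ in Theorem 4.2 is needed for any guarantee that increases with the ratio. For $R>1$, the only non-negative, non-decreasing function of $Z_t^*$ that bounds conversion from below in all models with hurdle $\ell$ is zero.

*Remark 4.1.* For $\ell=2$ and $R=1$, equation (14) gives $\xi(z)=(z-2)/(2z-2)$ for $z\ge2$. A logarithmic planner facing a collapse therefore has the same boundary as a planner with $R=3$ facing a diffusion with the same hurdle.

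## 5. VERIFICATION OF THE HURDLE AND CONCLUSION

We now bound the hurdle in terms of local coefficients. Suppose $X_0$ and $Y_0$ are positive constants and

$$\frac{dD_t}{D_t}=-r_t\,dt+u_t\cdot dB_t,\qquad\frac{d(D_tZ_t)}{D_tZ_t}=-\delta_t\,dt+v_t\cdot dB_t. \tag{18}$$

Here $B$ is a vector Brownian motion, and the coefficients are bounded and progressively measurable. The volatility of $Z$ is $\kappa_t=|u_t-v_t|$.

Given positive constants $r,\delta,\kappa$, the quadratic

$$Q(\rho)=\tfrac12\kappa^2\rho(\rho-1)+(r-\delta)\rho-r \tag{19}$$

is negative at $0$ and at $1$. Denote its roots by $-a<0$ and $b>1$, and put $\ell=1+1/a$.

**PROPOSITION 5.1.** *Assume (2) and (18).*

*(i) If $r_t\le r$, $\delta_t\ge\delta$ and $\kappa_t\ge\kappa$ for all $t$, the hurdle is at least $\ell$.*

*(ii) If $r_t\ge r$, $\delta_t\le\delta$ and $\kappa_t\le\kappa$ for all $t$, the hurdle is at most $\ell$.*

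The proof, in Appendix B, applies the convexity comparison of [12] to the option value of McDonald and Siegel [17].

In the log-linear model of [20] the coefficients are constant. In the notation of that paper, $r=\bar\beta$, $\delta=\bar\beta-k_2$, $\kappa=k_1$ and $a=|\rho_2|$. Corollary 4.1 thus recovers their boundary, for every $R>0$, provided $r,\delta>0$. Any $\ell>1$ is obtained by taking $X\equiv1$ and a driftless $Y$ with $\kappa^2=2\beta/[a(a+1)]$.

More generally, suppose the coefficients $r_t,\delta_t,\kappa_t$ in (18) lie between positive constants and risk aversion lies in $[R_1,R_2]$, with $R_1>0$. Proposition 5.1 then gives explicit $\ell_1,\ell_2>1$ such that

$$\psi_{\ell_2,R_2}(Z^*_t)\le\theta_t\le\psi_{\ell_1,R_1}(Z^*_t).$$

For a numerical illustration, let $X\equiv1$ and $\beta=0.04$, and let $Y$ be driftless with a bounded stochastic volatility of at least $0.2$. The hurdle is then at least $2$. A planner whose risk aversion is at least $3$ never converts more than half of the land.

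*Remark 5.1.* Our proofs do not use the viscosity characterization in [20], which is stated for concave functions. The value function need not be concave in the benefits, contrary to Proposition 2.1 there. In the log-linear case nothing is converted before $Z$ reaches $\ell$. For $X_0=1$ and $Y_0=y<\ell$, the optimal gain is therefore a positive multiple of $y^b$, which is strictly convex. Corollary 4.1 confirms that the boundary found in [20] is nevertheless correct.

To summarize, when utility depends on total benefit, lower bounds on the hurdle and on risk aversion limit the conversion of every parcel, and the sharp limit is the log-linear formula. When the hurdle and risk aversion are constant, the only feature of the dynamics that can move the planner away from that formula is a downward jump in the benefit ratio, and it can only move the planner towards preservation. We have not treated utilities in which the two benefits are imperfect substitutes. For those, one would need counterparts of (5) and Lemma 3.2.

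## APPENDIX A

### Derivations for the Collapse Example

We prove Proposition 4.1. In the model (17), $D_t=e^{-\beta t}$ and (2) holds. Let $f$ be continuous on $[0,\infty)$ with $f(0)<0$, and consider maximizing

$$E\int_T^\infty e^{-\beta t}f(Z_t)\,dt$$

over stopping times $T$.

No information arrives before $\zeta$, so $T\wedge\zeta=s\wedge\zeta$ a.s. for some constant $s\in[0,\infty]$. Stopping after the collapse has a negative payoff. It is therefore best to take $T=\infty$ on $\{\zeta\le s\}$. With $\lambda=(1+q)\beta$, the resulting payoff is

$$\int_s^\infty e^{-\lambda t}\big[f(ye^{-\mu t})+qf(0)\big]dt=\lambda^{-1}e^{-\lambda s}\,F_f(ye^{-\mu s}), \tag{A.1}$$

where

$$F_f(z)=\int_0^\infty\lambda e^{-\lambda t}f(ze^{-\mu t})\,dt+qf(0).$$

Suppose that $f$ is increasing or that $\mu=0$. Then $F_f(ye^{-\mu s})$ is non-increasing in $s$. By (A.1), $T=0$ is the unique optimum if $F_f(y)>0$, and $T=\infty$ is the unique optimum if $F_f(y)<0$. Both are optimal if $F_f(y)=0$.

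First take $f(z)=z-c$. Since $\lambda+\mu=\ell\beta$, we get $F_f(z)=(1+q)(z/\ell-c)$. Now $W^c_0=0$ exactly when $T=0$ is optimal, that is, when $y\ge c\ell$. The exponential law has no memory, so the same criterion applies at any stopping time before $\zeta$. From $\zeta$ on, $Z=0$ and $W^c>0$. Thus the hurdle is exactly $\ell$.

Next take $f=g_\eta$, assuming either $R\le1$ or $q=\ell-1$. The number $F_{g_\eta}(y)$ is strictly decreasing in $\eta$. Hence the optimal stopping times of the separate parcels form a non-decreasing family. By (3), the unique optimal policy is the constant

$$\theta(q)=\mathrm{Leb}\{\eta:F_{g_\eta}(y)>0\}.$$

For each $\eta$, the number $F_{g_\eta}(y)$ is continuous in $q$. For each $q$, it vanishes for at most one $\eta$. So $\theta(q)$ is continuous by dominated convergence.

If $q=0$, then $\lambda/\mu=a$ and $F_{g_\eta}=\hat g_\eta$, which gives $\theta(0)=\psi(y)$. If $q=\ell-1$, then $\mu=0$, and (15) gives $\theta(\ell-1)=\xi(y)$. Finally, when $R>1$ the right side of (14) tends to zero as $z\to\infty$. ∎

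## APPENDIX B

### Proof of the Hurdle Bounds

We prove Proposition 5.1. Write $Q(\rho)=\frac12\kappa^2(\rho+a)(\rho-b)$. The identities $Q(0)=-r$ and $Q(1)=-\delta$ give $\ell=b\delta/[(b-1)r]$. Define

$$w(z)=\frac1r-\frac z\delta+\frac{\ell}{b\delta}\Big(\frac z\ell\Big)^b\quad(0\le z\le\ell),\qquad w(z)=0\quad(z>\ell).$$

Then $w(\ell)=w'(\ell)=0$. The function $w$ is $C^1$, convex, non-increasing, bounded by $1/r$, and positive on $[0,\ell)$. Its derivative is bounded, and is locally Lipschitz on $(0,\infty)$.

Fix $c>0$ and put $S=Z/c$. By Itô's formula, $D_tw(S_t)$ has drift $D_tA_t$, where

$$A_t=\tfrac12\kappa_t^2S_t^2w''(S_t)-\delta_tS_tw'(S_t)-r_t\big[w(S_t)-S_tw'(S_t)\big]. \tag{B.1}$$

The stochastic integral is a martingale on bounded intervals, since the coefficients in (18) and the functions $w'$ and $w-zw'$ are bounded.

Expression (B.1) is non-decreasing in $\kappa_t$ and $\delta_t$, and non-increasing in $r_t$. At the constants $(r,\delta,\kappa)$ it equals $S_t-1$ for $S_t<\ell$, and $0$ for $S_t\ge\ell$.

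*Proof of (i):* Here $A_t\ge S_t-1$ while $S_t<\ell$. Let $\tau=\inf\{t\ge\sigma:S_t\ge\ell\}$, and let $H\in\mathcal F_\sigma$ be an event on which $\sigma$ is bounded. For all large $n$,

$$E\Big[1_H\int_\sigma^{\tau\wedge n}D_t(1-S_t)\,dt\Big]\ge E\big[1_HD_\sigma w(S_\sigma)\big]-\frac{ED_n}{r}.$$

By (2), $ED_n\to0$ along some sequence of times $n\to\infty$. Hence $W^c_\sigma\ge cD_\sigma w(S_\sigma)$ on $\{\sigma<\infty\}$. This is positive when $Z_\sigma<c\ell$.

*Proof of (ii):* Here $A_t\le S_t-1$ everywhere. Since $w\ge0$, for any stopping time $\tau\ge\sigma$ we have, on $\{\sigma\le n\}$,

$$E\Big[\int_\sigma^{\tau\wedge n}D_t(1-S_t)\,dt\,\Big|\,\mathcal F_\sigma\Big]\le D_\sigma w(S_\sigma).$$

Letting $n\to\infty$ gives $W^c_\sigma\le cD_\sigma w(S_\sigma)$ on $\{\sigma<\infty\}$. This vanishes when $Z_\sigma\ge c\ell$. ∎
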